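# RELAXATION METHODS WITH GROWING CYCLES AND PRODUCTS OF ORTHOGONAL PROJECTIONS

Claude

*Autonomous unpublished manuscript*

Let a strongly convex cost with Lipschitz gradient be minimized over a Hilbert space, subject to $N$ consistent blocks of linear constraints, by exact dual relaxation. Suppose that every block is relaxed in the $k$th cycle, whose length $b_k$ is nondecreasing in $k$. We show that the primal iterates converge in norm for every $N$, every such problem and every such order if and only if $\sum_k 1/(k b_k^{\mu})=\infty$ for all $\mu<1$. The condition is necessary already for a quadratic cost and equality constraints, that is, for products of orthogonal projections onto subspaces. Thus cycles of length $\log k$ always give convergence, while for each $\epsilon>0$ cycles of length $(\log k)^{1+\epsilon}$ permit divergence with finitely many subspaces. The main step is finite-dimensional. With a number of subspaces depending only on $\epsilon$, a product of at most $\ell$ projections can, for large $\ell$, move a vector by a squared distance of $\ell^{1-\epsilon}$ times its loss of squared norm.

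**1. Introduction.** This paper concerns the order in which a dual relaxation method visits the constraints of a convex program. Such a method keeps a multiplier for each block of constraints and maximizes the dual functional over one multiplier at a time. Dykstra's algorithm [2], [7] and the method of successive orthogonal projections are of this type.

Most convergence results require every block to be visited within a bounded number of iterations. Tseng and Bertsekas [19, §6] showed that the lengths $b_k$ of the cycles may grow. For a finite-dimensional problem with a quadratic modulus of convexity and a constraint qualification, their condition $\sum_k 1/b_k=\infty$ gives a subsequence converging to the solution. Further assumptions give convergence of the whole sequence. They control the movement within a cycle by Hölder's inequality, which yields

$$(\text{distance moved in }\ell\text{ iterations})^2\leqslant \text{const}\cdot\ell\cdot(\text{gain in dual value}).\tag{1.1}$$

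Two questions arise. How long may the cycles be when neither compactness nor a constraint qualification is available? And can the factor $\ell$ in (1.1) really occur with a fixed number of blocks? For linear equations this looks unlikely. Equality in Hölder's inequality requires equal steps, and these must also be aligned, whereas a step onto a subspace is orthogonal to the displacement between any two visits to that subspace.

For subspaces of a Hilbert space, the first question has a long history. Products of orthogonal projections converge weakly in any order [1]. They converge in norm when the order is periodic [6] or has bounded cycles [17]. Paszkiewicz [15] found a product of five projections that does not converge in norm, and three suffice [12], [13]. These constructions give no growth rate for the cycles. The quasi-normal orders of [14], [18] may have unbounded gaps, but they must contain many complete cycles of a fixed length. Other generalized orders are studied in [5], [10]. We know of no result that decides convergence from a prescribed growth $b_k\to\infty$. As for the second question, the factor $\ell$ can be replaced for subspaces by a constant depending on their number and on the dimension [11]. The examples just mentioned show that the dimension cannot be dropped.

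We determine exactly which nondecreasing cycle lengths guarantee convergence for every finite number of blocks. We also show that (1.1) is nearly attained by a large but fixed number of subspaces. The sufficiency proof refines an argument of Boyle and Dykstra [2]. Most of the work goes into necessity, where the subspaces are obtained by a separation argument.

In §2 we state the problem, and in §3 the algorithm and the results. In §4 we reduce the existence of bad orders to estimates for a single linear operator. In §5 we prove the negative results, and in §6 the positive ones.

**2. Problem description.** Let $\mathcal H$ be a real Hilbert space and let $N\geqslant2$. We study the problem

$$\text{(P)}\qquad \text{Minimize } f(x)\quad\text{subject to } x\in X_i,\quad i=1,\dots,N.$$

Each *block* $X_i$ is the solution set of a possibly infinite system of continuous linear inequalities, that is, a closed convex set.

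ASSUMPTION A. *The function $f:\mathcal H\to\mathbb R$ is differentiable, and there are $\sigma,L>0$ such that, for all $x,y$,*

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\geqslant\sigma\|y-x\|^2,\qquad \|\nabla f(y)-\nabla f(x)\|\leqslant L\|y-x\|.$$

ASSUMPTION B. *The sets $X_1,\dots,X_N$ have a common point.*

Then (P) has a unique solution $x^*$. Let $g_i$ be the support function of $X_i$. For $p=(p_1,\dots,p_N)\in\mathcal H^N$, the *dual functional* is

$$q(p)=\min_x\Big\{f(x)+\sum_i\langle p_i,x\rangle\Big\}-\sum_i g_i(p_i).$$

Denote the minimizer by $x(p)$, and write $|p|=\sum_i\|p_i\|$. Since $g_i(p_i)\geqslant\langle p_i,x^*\rangle$, Assumption A gives

$$f(x^*)-q(p)\geqslant\sigma\|x^*-x(p)\|^2.\tag{2.1}$$

We do not assume that $q$ attains its supremum.

**3. Relaxation algorithm.** Start with $p^0=0$ and $x^0=x(0)$. For $r=0,1,\dots$, apply the following iteration.

RELAXATION ITERATION. Choose a block $s$. Let $x^{r+1}$ minimize $f(x)+\sum_{i\ne s}\langle p_i^r,x\rangle$ over $X_s$. Set

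$$p_s^{r+1}=-\nabla f(x^{r+1})-\sum_{i\neq s}p_i^r,\qquad p_i^{r+1}=p_i^r\quad(i\neq s).$$

The optimality condition for $x^{r+1}$ shows that

$$x^{r+1}=x(p^{r+1}),\qquad g_s(p_s^{r+1})=\langle p_s^{r+1},x^{r+1}\rangle.\tag{3.1}$$

In the *subspace case*, each $X_i$ is a closed linear subspace and $f(x)=\frac12\|x-x^0\|^2$. Then $p_i^r\perp X_i$, so $x^{r+1}$ is the orthogonal projection of $x^r$ onto $X_s$. Moreover $q(p^r)=\frac12(\|x^0\|^2-\|x^r\|^2)$.

Fix a nondecreasing sequence $\{b_k\}$ of positive integers. Put $\tau_1=0$ and $\tau_{k+1}=\tau_k+b_k$. Iterations $\tau_k,\dots,\tau_{k+1}-1$ form the $k$th *cycle*. Following [19], we restrict the order in this way.

ASSUMPTION C. *For all sufficiently large $k$, each block is relaxed during the $k$th cycle.*

Our main result is as follows.

PROPOSITION 1.

(a) *If Assumptions* A, B *and* C *hold and $\sum_k 1/(k\,b_k^{1-1/N})=\infty$, then $\|x^r-x^*\|\to0$ and $q(p^r)\to f(x^*)$.*

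(b) *Let $M\geqslant100$ and $N\geqslant24M\log_2M$ be integers, and suppose that $\sum_k 1/(k\,b_k^{1-21/M})<\infty$. Then there are $N$ closed subspaces of a separable Hilbert space, a vector $x^0$, and an order satisfying Assumption* C, *such that the successive orthogonal projections of $x^0$ do not converge in norm.*

(c) *The iterates converge in norm for every $N$, and for every problem and order satisfying Assumptions* A, B *and* C, *if and only if*

$$\sum_{k=1}^\infty\frac1{k\,b_k^{\mu}}=\infty\qquad\forall\,\mu<1.\tag{3.2}$$

*The same equivalence holds if only the subspace case is considered.*

Part (c) follows at once from (a) and (b). For $b_k\sim(\log k)^a$, convergence is guaranteed when $a\leqslant1+1/(N-1)$. For large $N$, it can fail when $a>1+C(\log N)/N$, where $C$ is an absolute constant. We do not determine the exact threshold for a fixed $N$, and part (b) says nothing about small $N$.

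In particular, the condition $\sum_k1/b_k=\infty$ is far from sufficient in Hilbert space. This does not conflict with [19], which treats finite-dimensional problems. Our second result is the finite-dimensional counterpart of Proposition 1.

PROPOSITION 2.

(a) *Under Assumptions* A *and* B, *and in any order,*

$$\|x^{r+\ell}-x^r\|^2\leqslant C\,\ell^{\,1-2/(N+1)}\big(q(p^{r+\ell})-q(p^r)\big),$$

*where $C$ depends only on $N,\sigma,L$.*

(b) *Let $M\geqslant100$ and $N\geqslant8M\log_2M$ be integers. For every sufficiently large $\ell$, there are $N$ subspaces of a Euclidean space, a vector $x^0$, and a sequence of $r\leqslant\ell$ projections onto them, such that*

$$\|x^r-x^0\|^2\geqslant\ell^{\,1-43/M}\big(\|x^0\|^2-\|x^r\|^2\big)>0.$$

The dimension in part (b) depends on $\ell$.

**4. Technical preliminaries.** We shall use complex spaces, and regard them as real at the end. Inner products are linear in the first argument, and $\mathrm i=\sqrt{-1}$.

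Let $F_1,\dots,F_N$ be closed affine subspaces. Let $P_i$ be the projection onto $F_i$, and let $Q_i$ be the orthogonal projection onto its normal space. A *trial path* for the word $s_1\cdots s_\ell$ is a sequence $y_0,\dots,y_\ell$ in which each step $\Delta_r=y_r-y_{r-1}$ is normal to $F_{s_r}$. Its *length* is $\ell$, and its *cost* is

$$\sum_{r=1}^\ell\big(\|\Delta_r\|^2+d_r^2\big),\qquad d_r=\operatorname{dist}(y_r,F_{s_r}).$$

A *loop* is a trial path with $y_\ell=y_0$. In a complex space its *area* is $\operatorname{Im}\sum_r\langle\Delta_r,y_{r-1}\rangle$, which is invariant under translation. The first lemma lets us work with trial paths in place of true iterates, in the spirit of the variational principle of [3].

LEMMA 1. *Let $y_0,\dots,y_\ell$ be a trial path of cost at most $c$, and let $x_r=P_{s_r}x_{r-1}$. Then:*

(a) *$\|x_r-y_r\|^2\leqslant\|x_0-y_0\|^2+c$ for all $r$.*

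(b) *If $x_0=y_0$, then $\sum_r\|x_r-x_{r-1}\|^2\leqslant6c$.*

(c) *The reversed sequence is a trial path for the reversed word, of cost at most $3c$.*

PROOF. Write $P=P_{s_r}$ and $a_r=\|Q_{s_r}(x_{r-1}-y_{r-1})\|$. Since $Py_r=Py_{r-1}$, the vector $x_r-y_r$ is the orthogonal sum of $Px_{r-1}-Py_{r-1}$ and $Py_r-y_r$. Thus

$$\|x_r-y_r\|^2=\|x_{r-1}-y_{r-1}\|^2-a_r^2+d_r^2.$$

This proves (a), and gives $\sum_ra_r^2\leqslant c$ when $x_0=y_0$. We also have $\sum_r\operatorname{dist}(y_{r-1},F_{s_r})^2\leqslant2c$, which proves (c). Finally, $\|x_r-x_{r-1}\|\leqslant a_r+\operatorname{dist}(y_{r-1},F_{s_r})$ gives (b). Q.E.D.

Our aim is a loop of area 1 and very small cost. We find it by passing to a dual certificate, as is done in performance estimation [4].

Let $n=2^D\geqslant4$. For complex functions on $\mathbb Z_n$, write

$$\psi'(t)=\psi(t+1)-\psi(t),\qquad\langle\phi,\psi\rangle=\frac1n\sum_t\phi(t)\overline{\psi(t)}.$$

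The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are likewise taken with respect to the uniform probability measure. The indicator of a set $\Omega$ is $1_\Omega$.

LEMMA 2. *Let $\kappa>0$, and let $\mathcal F$ be a family of subsets of $\mathbb Z_n$ that contains $\varnothing$ and $\mathbb Z_n$. At least one of the following holds.*

(a) *For some $|\mathcal F|$ complex affine subspaces of some $\mathbb C^\nu$, there is a loop of length at most $|\mathcal F|n$, area $1$, and cost at most $4\kappa$.*

(b) *There is a complex linear operator $J$ on the functions on $\mathbb Z_n$, with $J1=0$, such that*

$$\|1_\Omega J\psi\|_2^2\leqslant4\|1_\Omega\psi\|_2^2+4\beta(\psi)\qquad\forall\,\Omega\in\mathcal F,\ \forall\,\psi,\tag{4.1}$$

*where $\beta(\psi)=\operatorname{Re}\langle\psi',J\psi\rangle-\kappa\operatorname{Im}\langle\psi',\psi\rangle$.*

PROOF. Consider triples $(\Omega,\phi,\psi)$ with $\Omega\in\mathcal F$ and $\phi$ supported in $\Omega$. Each defines an affine function

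$$\Gamma(J)=\operatorname{Re}\langle\psi'-\phi,J\psi\rangle+\|\phi\|_2^2+\|1_\Omega\psi\|_2^2-\kappa\operatorname{Im}\langle\psi',\psi\rangle$$

on the finite-dimensional real space $\{J\mid J1=0\}$. If some $J$ makes all these functions nonnegative, then the choice $\phi=\frac121_\Omega J\psi$ gives (b).

Suppose that there is no such $J$. We use the following theorem [16, Theorem 21.3]: if a family of closed proper convex functions on a Euclidean space has no common direction of recession, and there is no point at which all of them are nonpositive, then some finite nonnegative combination of them is everywhere positive. The functions $-\Gamma$ have no common direction of recession $J\ne0$, as is seen by taking $\Omega=\mathbb Z_n$ and $\phi=\psi'+J\psi$.

Absorbing the coefficients into $\phi$ and $\psi$, we obtain triples $(\Omega_\alpha,\phi_\alpha,\psi_\alpha)$, $\alpha=1,\dots,\nu$, for which $\sum_\alpha\Gamma_\alpha$ is everywhere negative. Being affine, this sum is a negative constant. Put $\Psi=(\psi_\alpha)$ and $\Phi=(\phi_\alpha)$, with values in $\mathbb C^\nu$. Test the linear part on the operators $\psi\mapsto z(\psi(s)-\psi(0))1_{\{t\}}$, $z\in\mathbb C$. This gives

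$$\langle\Psi'(t)-\Phi(t),\Psi(s)-\Psi(0)\rangle=0\qquad\forall\,s,t.\tag{4.2}$$

Let a subscript $\Omega$ denote the part of a vector in the coordinates with $\Omega_\alpha=\Omega$. The constant term gives

$$W:=\sum_t\Big(\|\Phi(t)\|^2+\sum_{\Omega\ni t}\|\Psi_\Omega(t)\|^2\Big)<\kappa A,\qquad A:=\operatorname{Im}\sum_t\langle\Psi'(t),\Psi(t)\rangle.$$

Let $F_*$ be the complex affine hull of the range of $\Psi$. For $\Omega\neq\varnothing$, let $F_\Omega=\{y\mid y_\Omega=0\}$. Go from $\Psi(t)$ to $\Psi(t+1)$ as follows. For each $\Omega\ni t$ in turn, add $\Phi_\Omega(t)$, which is normal to $F_\Omega$. Then add $\Psi'(t)-\Phi(t)$, which is normal to $F_*$ by (4.2). This defines a loop of length at most $|\mathcal F|n$.

By (4.2), $\Psi'(t)$ is the orthogonal projection of $\Phi(t)$ onto the direction space of $F_*$. Hence the last step has norm at most $\|\Phi(t)\|$, and its inner product with $\Phi(t)$ is real. The other steps at time $t$ are mutually orthogonal. It follows that the loop has area $A$. The distance to $F_\Omega$ after its step is $\|\Psi_\Omega(t)+\Phi_\Omega(t)\|$, and the distance to $F_*$ after its step is zero. So the cost is at most $4W$. Scaling by $A^{-1/2}$ gives (a). Q.E.D.

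In the rest of this section, $\kappa\leqslant1$ and $J$ is as in Lemma 2(b). For $1\leqslant\tau\leqslant n$, define

$$\mathcal L(\tau)=\{\psi\mid\ |\psi|\leqslant1,\ |\psi'|\leqslant1/\tau\},\qquad m(\tau)=\tau\max_{\psi\in\mathcal L(\tau)}\|J\psi\|_1.$$

Define the *leak* of any set $\Omega\subset\mathbb Z_n$ by

$$\Lambda(\Omega,\tau)=\max\{\|1_\Omega J\psi\|_1\mid\psi\in\mathcal L(\tau),\ \psi=0\text{ on }\Omega\}.$$

For a family $\mathcal G$, let $\Lambda(\mathcal G,\tau)$ be the largest leak of its members. If $\rho\leqslant\tau$, then $\mathcal L(\tau)\subset\mathcal L(\rho)\subset(\tau/\rho)\mathcal L(\tau)$. Thus $m(\tau)$ is nondecreasing and $m(\tau)/\tau$ is nonincreasing.

When $\rho$ is a power of two, the intervals $[k\rho,(k+1)\rho)$ are called *$\rho$-cells*, and are even or odd according to $k$. Let $E_\rho$ be the operator that averages over each $\rho$-cell.

LEMMA 3. *For $1\leqslant\tau\leqslant n$, the following hold:*

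(a) *$\kappa/10\leqslant m(\tau)/\tau\leqslant10$.*

(b) *$\Lambda(\mathcal F,\tau)\leqslant7\sqrt{m(\tau)}/\tau$.*

(c) *If $\rho\leqslant\tau$ is a power of two and $\psi\in\mathcal L(\tau)$, then $\|J\psi-E_\rho J\psi\|_1\leqslant86\sqrt{m(\rho)m(\tau)}/\tau$.*

PROOF. (a) Taking $\Omega=\varnothing$ in (4.1) gives $\beta\geqslant0$. Taking $\Omega=\mathbb Z_n$ gives $\|J\psi\|_2^2\leqslant12\|\psi\|_2^2+8\|\psi\|_2\|J\psi\|_2$, so $\|J\psi\|_2\leqslant10\|\psi\|_2$. This is the upper bound.

The function $\psi(t)=e^{2\pi\mathrm it/n}/(2\pi)$ lies in $\mathcal L(n)$ and has $\operatorname{Im}\langle\psi',\psi\rangle\geqslant1/(\pi^2n)$. Hence $\beta(\psi)\geqslant0$ yields $\kappa\leqslant\pi^2m(n)/n$. The lower bound follows by monotonicity.

(b) By (a),

$$0\leqslant\beta(\psi)\leqslant m(\tau)/\tau^2+\kappa/\tau\leqslant11m(\tau)/\tau^2\qquad\forall\,\psi\in\mathcal L(\tau).\tag{4.3}$$

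Now use (4.1) and $\|\cdot\|_1\leqslant\|\cdot\|_2$.

(c) The quantity to be bounded equals $\langle\chi-E_\rho\chi,J\psi\rangle$ for some $\chi$ with $|\chi|\leqslant1$. Write $\chi-E_\rho\chi=2\rho v'$, where $v$ vanishes at the multiples of $\rho$. Then $v\in\mathcal L(\rho)$. The Cauchy–Schwarz inequality for the nonnegative form $\beta$, together with (4.3), gives

$$\operatorname{Re}\langle v',J\psi\rangle+\operatorname{Re}\langle\psi',Jv\rangle-\kappa\operatorname{Im}\big(\langle v',\psi\rangle+\langle\psi',v\rangle\big)\leqslant\frac{22\sqrt{m(\rho)m(\tau)}}{\rho\tau}.$$

Here $|\langle\psi',Jv\rangle|\leqslant m(\rho)/(\rho\tau)$. Both inner products multiplying $\kappa$ have modulus at most $1/\tau$, the first by summation by parts. Since $\kappa\leqslant10m(\rho)/\rho$ and $m(\rho)\leqslant m(\tau)$, we obtain $\operatorname{Re}\langle v',J\psi\rangle\leqslant43\sqrt{m(\rho)m(\tau)}/(\rho\tau)$. Multiply by $2\rho$. Q.E.D.

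We next show that $m$ grows slowly if logarithmically many sets have small leak. Let $\rho\leqslant n/4$ be a power of two. Number the even $\rho$-cells consecutively in binary, and do the same for the odd ones. For each parity, each digit position and each digit value, form the union of the corresponding cells. These sets, at most $4D$ in number, make up the *digit family* $\mathcal D(\rho)$.

LEMMA 4. *If $\rho\leqslant\tau\leqslant n$, then $m(\tau)\leqslant6m(\rho)+32D\tau\,\Lambda(\mathcal D(\rho),\rho)$.*

PROOF. Put $\Lambda=\Lambda(\mathcal D(\rho),\rho)$. Let $U_k$ be the cells of one parity, and let $U$ be their union. Given numbers $c=(c_k)$, let $\tilde c$ equal $c_k$ on $U_k$ and interpolate linearly in between. If all $|c_k|\leqslant1$, then $\tilde c\in2\mathcal L(\rho)$. For such $c$, and for $\chi$ supported in $U$ with $|\chi|\leqslant1$, put

$$T(\chi,c)=\langle\chi,J\tilde c\rangle.$$

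Fix a digit position. Split $\chi=\chi^0+\chi^1$ and $c=c^0+c^1$ according to the value of that digit, and let $\omega=\pm1$ be the corresponding sign on the cells. The function $\tilde c^{\,1}$ vanishes on the member of $\mathcal D(\rho)$ that supports $\chi^0$, and likewise with $0$ and $1$ exchanged. Therefore

$$|T(\chi,c)-T(\omega\chi,\omega c)|=2|T(\chi^0,c^1)+T(\chi^1,c^0)|\leqslant8\Lambda.$$

By telescoping, the difference is at most $8D\Lambda$ when $\omega$ is the product of the signs over any set of digit positions. Averaging over all such products cancels the terms that pair different cells. Hence

$$|T(\chi,c)-T_0(\chi,c)|\leqslant8D\Lambda,\qquad T_0(\chi,c)=\sum_k\bar c_k\,T(1_{U_k}\chi,\delta_k),$$

where $\delta_k$ is the $k$th unit vector. Now $T_0(\chi,c)=T_0(\bar c\chi,1)$, and $T(\bar c\chi,1)=0$ because $J1=0$. Thus $|T(\chi,c)|\leqslant16D\Lambda$, that is, $\|1_UJ\tilde c\|_1\leqslant16D\Lambda$.

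Given $\psi\in\mathcal L(\tau)$, let $c_k$ be its value at the left end of $U_k$. Then $|\psi-\tilde c|\leqslant2\rho/\tau$ and $|(\psi-\tilde c)'|\leqslant3/\tau$, so $\psi-\tilde c\in(3\rho/\tau)\mathcal L(\rho)$. It follows that

$$\|1_UJ\psi\|_1\leqslant3m(\rho)/\tau+16D\Lambda.$$

Add the bounds for the two parities. Q.E.D.

We cannot put the digit families into $\mathcal F$, whose size must stay bounded. The last lemma of this section encodes many sets in a few, by the familiar device of time-division multiplexing.

Let $K=2^d\geqslant2$, and let $\rho$ be a power of two with $2K\leqslant\rho\leqslant n$. Let $\mathcal G$ consist of sets $\Omega_0,\dots,\Omega_{K-1}$, possibly repeated, each a union of $\rho$-cells. Put $w=\rho/(2K)$. Each $\rho$-cell contains $K$ even $w$-cells, which we call *slots* and number from $0$ to $K-1$. The *code of $\mathcal G$ at scale $\rho$*, denoted $\mathcal G^*$, consists of the following $2d+1$ sets:

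(i) for each binary digit position and value, the union of the slots whose number has that digit;

(ii) the union, over $j$, of the slots numbered $j$ that lie in $\Omega_j$.

LEMMA 5. *If $\rho\leqslant\tau\leqslant n$, then*

$$\Lambda(\mathcal G,\tau)\leqslant300K^3\Big(\Lambda(\mathcal G^*,\rho)+\sqrt{m(\rho)m(\tau)}/\tau\Big).$$

PROOF. Let $\psi\in\mathcal L(\tau)$ vanish on $\Omega_j$, and let $V$ be the union of the slots numbered $j$ in $\Omega_j$. Then $V$ is the intersection of $d+1$ members $G_0,\dots,G_d$ of $\mathcal G^*$. Assign each slot outside $V$ to an index $i$ such that $G_i$ misses that slot. Assign the slots in $V$ to the index $0$.

Let $h_i$ be $1$ on the slots assigned to $i$, be $0$ on the other slots, and interpolate linearly in between. Then $\sum_ih_i=1$. Each $h_i\psi$ vanishes on $G_i$ and lies in $2\mathcal L(w)\subset4K\mathcal L(\rho)$. Since $V\subset G_i$,

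$$\|1_VJ\psi\|_1\leqslant4K(d+1)\Lambda(\mathcal G^*,\rho).$$

Put $R=\|J\psi-E_\rho J\psi\|_1$. The set $V$ occupies the fraction $1/(2K)$ of every $\rho$-cell in $\Omega_j$. Hence

$$\|1_{\Omega_j}J\psi\|_1\leqslant R+2K\|1_VE_\rho J\psi\|_1\leqslant(2K+1)R+2K\|1_VJ\psi\|_1.$$

Apply Lemma 3(c) and $d+1\leqslant K$. Q.E.D.

**5. Divergence analysis for the subspace case.** We apply the coding repeatedly, along a tree, until a bounded number of sets remains. A code at one scale is useful only after $m$ has been bounded at that scale. We therefore place each code somewhat below the range of scales that it serves.

LEMMA 6. *Let $M\geqslant100$ be an integer and let $N_0=\lfloor8M\log_2M\rfloor$. For every sufficiently large $\ell$, there are $N_0$ complex affine subspaces of some $\mathbb C^\nu$, and a loop whose word contains every index, with length at most $\ell$, area $1$, and cost at most $\ell^{-1+21/M}$.*

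PROOF. All asymptotic statements refer to $\ell\to\infty$ with $M$ fixed. Put

$$H=\lceil\log_2\log_2(4\log_2\ell)\rceil,\qquad S=M^{H+1},\qquad\epsilon=10/M.$$

Let $\lambda$ be the largest power of two with $\lambda^S\leqslant\ell/(2N_0)$, and let $n=\lambda^S=2^D$. Since $S$ is bounded by a power of $\log\log\ell$,

$$n=\ell^{1-o(1)},\qquad D^H=\lambda^{o(1)}.\tag{5.1}$$

We first define $\mathcal F$. The *nodes* are the pairs $(h,j)$ with $0\leqslant h\leqslant H$ and $2M^{H-h}\leqslant j<M^{H+1-h}$. The children of $(h,j)$ are the nodes $(h-1,j')$ with $\lfloor j'/M\rfloor=j$. The node $(h,j)$ has *scale* $\lambda^{a(h,j)}$, where $a(h,j)=(j-1)M^h\geqslant1$. For a child $(h-1,j')$,

$$a(h-1,j')-a(h,j)\geqslant(M-1)M^{h-1}.\tag{5.2}$$

To a node with $h=0$, attach the digit family at its scale. To a node with $h\geqslant1$, attach the code, at its own scale, of the union of its children's families. Here we repeat sets as needed to reach the next power of two $K$.

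Let $B_h$ be the largest size of a family at height $h$, and let $B=8\log_2M$. Then $B_0\leqslant4D$, and

$$B_h\leqslant3+2\log_2(MB_{h-1})\leqslant\max\{B,\sqrt{B_{h-1}}\}.$$

The last inequality holds because $y-4\log_2y\geqslant3+2\log_2M$ for all $y\geqslant B$. Consequently $B_h\leqslant\max\{B,(4D)^{2^{-h}}\}$, and $B_H\leqslant B$.

For large $\ell$ we always have $K\leqslant8MD\leqslant\lambda/2$. So the sets attached to a node of scale $\lambda^a$ are unions of $\lambda^{a-1}$-cells. By (5.2), all the codes are well defined. Let $\mathcal F$ consist of $\varnothing$, $\mathbb Z_n$, and the sets attached to the $M-2$ nodes of height $H$. Then $|\mathcal F|\leqslant N_0$.

Take $\kappa=11n^{2\epsilon-1}\leqslant1$, and suppose that alternative (b) of Lemma 2 holds. We claim that

$$m(\lambda^s)\leqslant n^\epsilon\lambda^{\epsilon s},\qquad s=0,\dots,S.\tag{5.3}$$

Since $n^\epsilon=\lambda^{10M^H}$, Lemma 3(a) gives (5.3) for $s\leqslant2M^H$. Suppose that (5.3) holds up to an index $s$ with $2M^H\leqslant s<S$.

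Let $\mathcal G_h$ and $\rho_h=\lambda^{a_h}$ be the family and the scale of the node $(h,\lfloor s/M^h\rfloor)$. Put

$$\Lambda_h=\Lambda(\mathcal G_h,\rho_h),\qquad\Theta=n^\epsilon\lambda^{(\epsilon-1)(s+1)}.$$

We have $a_h\leqslant s$, so (5.3) applies at every $\rho_h$. We also have $s+1-a_h\leqslant2M^h$, so

$$n^\epsilon\rho_h^{\epsilon-1}\leqslant\Theta\lambda^{2M^h}.$$

Since $\mathcal G_H\subset\mathcal F$, Lemma 3(b) gives

$$\Lambda_H\leqslant7n^{\epsilon/2}\rho_H^{\epsilon-1}\leqslant7\Theta\lambda^{2M^H-5M^H}\leqslant7\Theta/\lambda.$$

For $1\leqslant h\leqslant H$, we use (5.2) and $\epsilon(M-1)/2\geqslant3$ to obtain

$$\frac{\sqrt{m(\rho_h)m(\rho_{h-1})}}{\rho_{h-1}}\leqslant n^\epsilon\rho_{h-1}^{\epsilon-1}\Big(\frac{\rho_h}{\rho_{h-1}}\Big)^{\epsilon/2}\leqslant\Theta\lambda^{2M^{h-1}-3M^{h-1}}\leqslant\Theta/\lambda.$$

Lemma 5 therefore gives $\Lambda_{h-1}\leqslant300(8MD)^3(\Lambda_h+\Theta/\lambda)$. Iterating and using (5.1), we get $D\Lambda_0\leqslant\Theta\lambda^{-1+o(1)}$, uniformly in $s$. Now $\mathcal G_0=\mathcal D(\lambda^{s-1})$, so Lemma 4 yields

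$$m(\lambda^{s+1})\leqslant\big(6\lambda^{-2\epsilon}+32\lambda^{-1+o(1)}\big)\,n^\epsilon\lambda^{\epsilon(s+1)}.$$

For large $\ell$ the factor in parentheses is at most $1$. This proves (5.3).

Taking $s=S$ and using Lemma 3(a), we find $\kappa\leqslant10n^{2\epsilon-1}$, a contradiction. So alternative (a) of Lemma 2 holds. By (5.1), its loop has cost at most $44n^{-1+20/M}\leqslant\ell^{-1+21/M}$. Give each unused index the whole space as its subspace, and append a zero step for it. The length is then at most $N_0n+N_0\leqslant\ell$. Q.E.D.

The affine subspaces of Lemma 6 need not have a common point. Passing to the cones over them produces linear subspaces, and turns the area of the loop into a small rotation.

LEMMA 7. *Consider a loop in $\mathbb C^\nu$ for complex affine subspaces, with $y_0=0$, length at most $\ell$, area $1$, and cost at most $c\leqslant1$, whose word contains every index. Let $0<\eta\leqslant1/(3\ell)$. Then there are complex linear subspaces $Y_i$ of $\mathbb C\oplus\mathbb C^\nu$ and a trial path $(z_r,\eta y_r)$ for the same word, of cost at most $3\eta^2c$, that leads from $(1,0)$ to $(1-\eta^2\xi,0)$, where $|\xi-\mathrm i|\leqslant c$.*

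PROOF. Write $F_i=\{y\mid Q_iy=R_i\}$, with $R_i$ the point of $F_i$ nearest the origin. Define

$$Y_i=\{(z,y)\mid Q_iy=\eta zR_i\},\qquad z_0=1,\qquad z_r=z_{r-1}-\eta^2\langle\Delta_r,R_{s_r}\rangle.$$

Direct substitution shows that the step $(z_r-z_{r-1},\eta\Delta_r)$ is orthogonal to $Y_{s_r}$.

We have $\sum_r\|\Delta_r\|\leqslant\sqrt{\ell c}$. Hence $\|R_i\|\leqslant2\sqrt{\ell c}$ and $|z_r-1|\leqslant2\eta^2\ell$. The squared norm of the $r$th step is thus at most $2\eta^2\|\Delta_r\|^2$. The distance from $(z_r,\eta y_r)$ to $Y_{s_r}$ is at most

$$\eta\|Q_{s_r}y_r-z_rR_{s_r}\|\leqslant\eta\big(d_r+4\eta^2\ell^{3/2}c^{1/2}\big).$$

So the cost is at most $2\eta^2c+32\eta^6\ell^4c\leqslant3\eta^2c$.

The endpoint has the stated form with $\xi=\sum_r\langle\Delta_r,R_{s_r}\rangle$. This differs by at most $\sum_r\|\Delta_r\|d_r\leqslant c/2$ from

$$\sum_r\langle\Delta_r,y_r\rangle=\mathrm i+\tfrac12\sum_r\|\Delta_r\|^2.$$

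Hence $|\xi-\mathrm i|\leqslant c$. Q.E.D.

PROOF OF PROPOSITION 2(b). Take the loop of Lemma 6, translated so that $y_0=0$, and put $c=\ell^{-1+21/M}$. Its area is at most $\max_r\|y_r\|\sum_r\|\Delta_r\|$. Hence $\|y_r\|\geqslant(\ell c)^{-1/2}$ for some $r$.

Apply Lemma 7, and project $x^0=(1,0)$ according to the word. By Lemma 1,

$$\|x^r-x^0\|\geqslant\eta\big((\ell c)^{-1/2}-(3c)^{1/2}\big),\qquad\|x^0\|^2-\|x^r\|^2\leqslant18\eta^2c.$$

For large $\ell$, the first bound is at least $\frac12\eta(\ell c)^{-1/2}$, so the loss of squared norm is positive. The required ratio is at least $1/(72\ell c^2)=\ell^{1-42/M}/72\geqslant\ell^{1-43/M}$. Q.E.D.

We now join rotations through a right angle along an orthonormal sequence. This global pattern is that of [9], [12], [13], [15]. What is new is that every subspace keeps being visited at short intervals.

PROOF OF PROPOSITION 1(b). Put $\mu=1-21/M>1/2$. For large $j$, let

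$$\ell_j=\big\lfloor\min\{b_{2^{j-3}}/12,\ j^2\}\big\rfloor,\qquad c_j=\ell_j^{-\mu},\qquad\eta_j^2=(\pi/2)4^{-j}.$$

The sequence $\ell_j$ is nondecreasing, and $\sum_jc_j<\infty$ by Cauchy's condensation test. Fix a large $j_0$.

For each $j\geqslant j_0-1$, Lemmas 6 and 7 give subspaces $Y_{j,i}$, $1\leqslant i\leqslant N_0$, of a space $\mathcal H_j=\mathbb C\oplus\mathbb C^{\nu_j}$. They also give a word $w_j$ of length at most $\ell_j$, and a trial path for it from $(1,0)$ to $(\zeta_j,0)$, of cost at most $3\eta_j^2c_j$. Every complex multiple of this path is again a trial path. Since $|\zeta_j-1+\mathrm i\eta_j^2|\leqslant\eta_j^2c_j$ and $4^{-j}\leqslant c_j$,

$$|\zeta_j^t|\leqslant C\quad(0\leqslant t\leqslant4^j),\qquad|\zeta_j^{4^j}+\mathrm i|\leqslant Cc_j.\tag{5.4}$$

Here and below, $C$ denotes an absolute constant.

Let $\mathcal H$ be the real orthogonal sum of the spaces $\mathbb C^{\nu_j}$ and a space with orthonormal basis $\{e_j\}$. Embed $\mathcal H_j$ in $\mathcal H$ by identifying $(1,0)$ with $e_j$ and $(-\mathrm i,0)$ with $e_{j+1}$. The spaces $\mathcal H_j$ with $j$ in one residue class modulo 3 are mutually orthogonal. For each residue $a$ and each $i\leqslant N_0$, let $X_{a,i}$ consist of the vectors whose component in $\mathcal H_j$ lies in $Y_{j,i}$ for every $j\equiv a$. We read $w_j$ as a word in the subspaces $X_{a,i}$ with $a\equiv j$. The remaining $N-3N_0$ subspaces are taken to be $\mathcal H$.

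The order consists of *stages* $j=j_0,j_0+1,\dots$. Stage $j$ has $4^j$ *rounds*, and each round consists of:

(i) the word $w_j$;

(ii) the word $w_{j-1}$ followed by its reverse;

(iii) the word $w_{j+1}$ followed by its reverse;

(iv) the remaining $N-3N_0$ indices.

A round contains all $N$ indices. Its length is at most $6\ell_{j+1}$ when $j_0$ is large.

To verify Assumption C, suppose that cycle $k$ begins in stage $j>j_0$. Then $kb_k\geqslant\tau_k\geqslant4^{j-1}$, so $k\geqslant2^{j-1}$ or $b_k\geqslant2^{j-1}$. In either case $b_k\geqslant12\ell_{j+2}$. The cycle therefore contains a complete round.

We next construct a trial path for stage $j$, starting at $e_j$. Identify the plane of $e_j,e_{j+1}$ with $\mathbb C$ as above. In part (i) of a round, go from $\zeta_j^t$ to $\zeta_j^{t+1}$ along a multiple of the path for $w_j$. In parts (ii) and (iii), the current vector has a component of the form $(z,0)$ in $\mathcal H_{j\mp1}$, and zero component in the other spaces of that residue class. Move this component along $z$ times the path for $w_{j\mp1}$, and retrace the path during the reversed word. In part (iv), do not move.

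By Lemma 1(c) and (5.4), a round costs at most $C4^{-j}c_{j-1}$. So the stage costs at most $Cc_{j-1}$, and it ends within $Cc_j$ of $e_{j+1}$.

Start the true iteration at $x^0=e_{j_0}$. Let $\delta_j$ be the distance from the iterate to $e_j$ at the beginning of stage $j$. By Lemma 1(a),

$$\delta_{j+1}\leqslant(\delta_j^2+Cc_{j-1})^{1/2}+Cc_j,\qquad\delta_{j_0}=0.$$

It follows by induction that $\delta_j\leqslant\sqrt{C\gamma}+C\gamma$ for all $j$, where $\gamma=\sum_{j\geqslant j_0-1}c_j$. This is less than $1/2$ when $j_0$ is large. The iterates at the beginnings of different stages are then at least $\sqrt2-1$ apart. Q.E.D.

**6. Convergence analysis for the strongly convex cost case.** We return to problem (P) under Assumptions A and B.

LEMMA 8. *Let $q(p)$ be finite, and let $I$ be a set of indices. Suppose that, for each $i\in I$, a point $y_i\in X_i$ satisfies $g_i(p_i)=\langle p_i,y_i\rangle$. If $\hat p_i=p_i$ for $i\notin I$, then*

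$$\sigma\|x(\hat p)-x(p)\|^2\leqslant q(p)-q(\hat p)+\sum_{i\in I}\langle\hat p_i-p_i,x(p)-y_i\rangle.$$

PROOF. By Assumption A, the function $f+\sum_i\langle\hat p_i,\cdot\rangle$ is larger at $x(p)$ than at its minimizer $x(\hat p)$ by at least $\sigma\|x(\hat p)-x(p)\|^2$. For $i\in I$, we have $g_i(\hat p_i)\geqslant g_i(p_i)+\langle\hat p_i-p_i,y_i\rangle$. Substitute both inequalities in the definition of $q(\hat p)$. Q.E.D.

Lemma 8, (3.1) and Assumption A give

$$q(p^{r+1})-q(p^r)\geqslant\sigma\|x^{r+1}-x^r\|^2,\qquad|p^{r+1}-p^r|\leqslant L\|x^{r+1}-x^r\|.\tag{6.1}$$

For a run of consecutive iterations, call the total increase of $q$ its *gain*. Call the diameter of the set of its primal iterates, both ends included, its *diameter*.

LEMMA 9. *A run of $\ell$ iterations that involves at most $K$ blocks and has gain $E$ has squared diameter at most $C\ell^{(K-1)/(K+1)}E$, where $C$ depends only on $K,\sigma,L$.*

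PROOF. We use induction on $K$. If $K=1$, only the first iteration moves, and (6.1) applies.

Let $K\geqslant2$ and $\theta=(K-2)/K$. We may assume that exactly $K$ blocks occur. Cut the run, from the left, into $k\geqslant1$ shortest pieces containing all $K$ blocks, and a remainder that misses a block. Apart from its last iteration, each piece involves at most $K-1$ blocks. So a piece of length $\ell_j$ and gain $E_j$ has diameter at most $C(\ell_j^\theta E_j)^{1/2}$, and the same holds for the remainder.

By the Cauchy–Schwarz inequality and concavity, these diameters sum to at most $C(k^{1-\theta}\ell^\theta E)^{1/2}$. With $b=\ell/k$, the squared diameter of the run is therefore at most

$$C\ell\,b^{\theta-1}E.\tag{6.2}$$

Moreover, one of the $k$ pieces has diameter at most $C(k^{-1-\theta}\ell^\theta E)^{1/2}$. Let $p$ be the dual vector at its end. Let $y_i$ be the primal vector produced by the last relaxation of block $i$ in that piece. By (6.1), every dual vector $\hat p$ of the run satisfies $|\hat p-p|\leqslant C(\ell E)^{1/2}$. Lemma 8 then bounds the squared diameter of the run by

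$$CE+C(k^{-1-\theta}\ell^\theta E)^{1/2}(\ell E)^{1/2}\leqslant C\,b^{(1+\theta)/2}E.\tag{6.3}$$

Use (6.2) if $b\geqslant\ell^{2/(3-\theta)}$, and (6.3) otherwise. In both cases the exponent of $\ell$ is $(1+\theta)/(3-\theta)=(K-1)/(K+1)$. Q.E.D.

Proposition 2(a) is the case $K=N$ of Lemma 9.

PROOF OF PROPOSITION 1(a). Let $u_k^2$ be the gain of cycle $k$, with $u_k\geqslant0$. By (2.1), $\sum_ku_k^2<\infty$. For large $k$, take the shortest initial part of cycle $k$ that contains every block. Suppose that it ends with the iterate $x^{r_k}$, and let $\delta_k$ be its diameter. Lemma 9 with $K=N-1$, (6.1), and the monotonicity of $\{b_k\}$ give

$$\delta_k\leqslant Cb_k^{1/2-1/N}u_k,\qquad1+|p^{r_k}|\leqslant Cb_k^{1/2}(1+u_1+\dots+u_k).$$

Therefore

$$\sum_k\frac{\delta_k(1+|p^{r_k}|)}{k\,b_k^{1-1/N}}\leqslant C\sum_ku_k\,\frac{1+u_1+\dots+u_k}{k}<\infty.$$

The last step uses the Cauchy–Schwarz inequality and Hardy's inequality $\sum_k\big(k^{-1}\sum_{j\leqslant k}u_j\big)^2\leqslant4\sum_ku_k^2$ [8, Theorem 326]. By hypothesis, it follows that $\delta_k(1+|p^{r_k}|)\to0$ along a subsequence.

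We finish as in [2]. Let $y_i^k\in X_i$ be the vector produced by the last relaxation of block $i$ up to $x^{r_k}$. Then $\|y_i^k-x^{r_k}\|\leqslant\delta_k$. By (3.1), along the subsequence,

$$q(p^{r_k})-f(x^{r_k})=\sum_i\langle p_i^{r_k},x^{r_k}-y_i^k\rangle\to0.$$

The iterates are bounded by (2.1), so we may also assume that $x^{r_k}$ converges weakly to some $\bar x$. The sets $X_i$ are weakly closed, so $\bar x$ is feasible. Since $f$ is weakly lower semicontinuous and $q(p^r)$ is nondecreasing,

$$f(x^*)\leqslant f(\bar x)\leqslant\lim_{r\to\infty}q(p^r).$$

Now (2.1) gives $q(p^r)\to f(x^*)$ and $\|x^r-x^*\|\to0$. Q.E.D.
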